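# When Does a Perfect Dirichlet Fit Make Finetuning Optimal?

Claude

*Autonomous unpublished manuscript*

## Abstract

In personalized frequency estimation, each user holds $m$ samples from their own distribution over $d$ tokens. If these distributions follow a Dirichlet law of concentration $\alpha$, then finetuning, which interpolates between the cluster center and the user's histogram, is Bayes optimal in KL divergence. We ask what remains of this guarantee if we know only that the Dirichlet model *fits the data perfectly*. The answer has two thresholds. Finetuning is nearly optimal on every population that fits when $\alpha$ is well below $m^2$, and again when $\alpha$ is well above $\sqrt d$. For $\alpha$ between roughly $m^2$ and $\sqrt{d/m}$, we construct populations that fit exactly and force regret $(1-o(1))\log(d/\alpha)$ on every algorithm, with any number of users. We deduce that $\tilde O(d^{1/4})$ samples per user certify finetuning for every mixture of boundedly many Dirichlets, while about $d^{1/5}$ do not. For arbitrary populations, we determine the minimax regret of an unlimited federation up to an additive constant whenever $m\le d^{1/4}/\mathrm{polylog}(d)$. It is $\log(d/m^2)-\log\log(d/m^2)+O(1)$.

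## 1 Introduction

Setlur, Feldman and Talwar [1] introduced personalized frequency estimation as a model of next-word prediction on user devices. Their algorithm privately clusters the users, and each user then mixes a cluster center with their own histogram. They justify this last step by showing that it is Bayes optimal when the users in a cluster follow a Dirichlet law.

A large federation can test this assumption, but only in part. Records of $m$ tokens reveal the first $m$ moments of the population, whereas the best prediction of the next token depends on moment $m+1$. For binary outcomes, the missing moment is known to matter exponentially little [2, 3]. With a large vocabulary, we ask: **if the Dirichlet model matches the law of the users' records exactly, must finetuning be nearly optimal?** We measure *regret*, the excess KL risk over an oracle that knows the population.

**Two thresholds.** Take one cluster with a uniform center, and let $m\to\infty$ with $m=d^{o(1)}$ and $\alpha\ge1$. The table gives the worst regret of finetuning over all populations that fit. No algorithm improves on the two middle rows.

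| Concentration | Worst regret |
|---|---|
| $\alpha=o(m^2)$ | $o(\log d)$ |
| $m^2/\alpha\to\lambda\in(0,\infty)$ | $(e^{-\lambda/2}+o(1))\log d$ |
| $m^2=o(\alpha)$ and $\alpha\le d^{1/2-\epsilon}$ | $(1+o(1))\log(d/\alpha)$ |
| $\alpha\ge d^{1/2+\epsilon}$ | smaller than every power of $1/d$ |

Thus the regret falls from about $\frac12\log d$ to almost zero as $\alpha$ crosses $\sqrt d$. The hard populations hide a Reed–Solomon code inside a Dirichlet law without changing any observable moment.

**Mixtures.** For $K$ clusters with arbitrary centers and any common concentration, a perfect fit guarantees near-optimality once $m\ge(\sqrt K d^{1/4}+K^2)\,\mathrm{polylog}(dK)$. The best previous bound we know of follows from sample amplification [4, 5] and needs $m\gg\sqrt d$.

**Arbitrary populations.** A user working alone has minimax regret about $\log(d/m)$ [6]. For $m$ up to about $d^{1/4}$, we show that an unlimited federation improves this to about $\log(d/m^2)$ and no further. Beyond $m=\sqrt d$ we prove exponential decay, where amplification gives polynomial decay.

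**Privacy.** Our lower bounds hold without privacy constraints. Our upper bounds are attained under joint differential privacy as the number of users grows.

Two parameter ranges remain open, and Appendix A describes them.

## 2 Problem definition

Logarithms are natural, and $C,c>0$ are absolute constants that may change between uses. Throughout, $k=m+1$.

**Setup.** Let $\mathcal V$ be a vocabulary of size $d\ge2$. A *population* $\pi$ is a probability measure on the simplex $\Delta(\mathcal V)$. Each of $n$ users independently draws $Q\sim\pi$ and a record $Y\sim Q^{\otimes m}$. Write $M^t_\pi=\mathbb E_\pi Q^{\otimes t}$ for the law of $t$ samples from one user.

A *predictor* $F$ maps records to distributions. The Bayes optimal predictor is $F_\pi(y)=\mathbb E_\pi[Q\mid Y=y]$, and the regret of $F$ is

$$\mathrm{Reg}_\pi(F)=\mathbb E\,\mathrm{KL}(Q\|F(Y))-\mathbb E\,\mathrm{KL}(Q\|F_\pi(Y))=\mathbb E\,\mathrm{KL}(F_\pi(Y)\|F(Y)).$$

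**Bayesian model.** The model of [1] is $\pi_0=\sum_{i=1}^K\omega_i\,\mathrm{Dir}(\alpha P_i)$, where we take the centers $P_i$ to have full support. If $\widehat Q$ is the histogram of $y$, then

$$F_{\pi_0}(y)=\sum_i\Pr(i\mid y)\,\mathrm{FT}(P_i,\widehat Q),\qquad \mathrm{FT}(P,\widehat Q)=\frac{\alpha P+m\widehat Q}{\alpha+m}.$$

**Definition 2.1** (Perfect fit)**.** We write $\pi\sim\pi_0$ if $M^m_\pi=M^m_{\pi_0}$. Equivalently, every polynomial in $Q$ of degree at most $m$ has the same mean under both populations.

**Goal.** We study the *irreducible regrets*

$$R(\pi_0)=\inf_F\sup_{\pi\sim\pi_0}\mathrm{Reg}_\pi(F),\qquad R(d,m)=\sup_{\pi_0}R(\pi_0),$$

where the last supremum is over all populations. These are KL versions of the identification regret of [3], and they describe what a federation can achieve. Recall that an algorithm is *jointly differentially private* (JDP) if, for each user, the outputs to all other users are differentially private in that user's record [7].

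**Proposition 2.2** (Unlimited federations)**.** *For every $n$, every algorithm has worst-case regret at least $R(\pi_0)$ over $\pi\sim\pi_0$. For all $\varepsilon,\eta>0$ and sufficiently large $n$, some $\varepsilon$-JDP algorithm has regret at most $R(d,m)+\eta$ on every population.*

Most of our upper bounds control the *prediction gap* between two populations $\pi\sim\pi_0$:

$$\delta(\pi,\pi_0)=\mathbb E\|F_\pi(Y)-F_{\pi_0}(Y)\|_1=\|M^k_\pi-M^k_{\pi_0}\|_1.$$

For $0<\gamma\le1$, define the smoothed predictor $F^\gamma=(1-\gamma)F+\gamma/d$.

**Lemma 2.3** (From gap to regret)**.** *If all entries of $F_{\pi_0}$ are at least $\tau$, then $\mathrm{Reg}_\pi(F_{\pi_0})\le\frac12\delta\log(e/\tau)$. If $\delta\le\gamma$, then $\mathrm{Reg}_\pi(F^\gamma_{\pi_0})\le2\gamma\log(ed/\gamma)$.*

## 3 Populations that fit but defeat every algorithm

In this section $\pi_0=\mathrm{Dir}(\alpha P)$, $m\ge2$ and $\alpha\ge1$. Let $p$ be the probability that a record has $m$ distinct tokens.

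**Theorem 3.1** (Lower bound)**.** *Let $D=1/\|P\|_\infty\ge8$ and $z=k\log D$. If $48\alpha^2z\log(1+z)\le D$, then*

$$R(\pi_0)\ge\Big(p-\frac{2m}\alpha\Big)\log\frac D\alpha-\log\log(1+z)-6.$$

A Dirichlet vector is a normalized vector of independent Gamma weights. We arrange the tokens in rows so that a row rarely has two large weights. We then let a random polynomial of degree less than $m$ decide where the large weight in each row may fall. Any $m$ rows remain independent, but $m+1$ sampled tokens usually satisfy a hidden equation.

Normalization involves all the rows and could spoil the fit. We restore it exactly by reweighting users by the $m$-th power of their total weight.

For a uniform center, finetuning itself nearly attains this lower bound.

**Theorem 3.2** (Matching upper bound)**.** *If $P$ is uniform and $m\le\alpha\le d$, then every $\pi\sim\pi_0$ satisfies*

$$\mathrm{Reg}_\pi(F_{\pi_0})\le p\log\frac d\alpha+\log\log k+4.$$

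## 4 When a perfect fit certifies finetuning

Now let $\pi_0$ be a mixture of $K$ Dirichlets of concentration $\alpha$, with arbitrary centers and weights. Let $\pi\sim\pi_0$ be arbitrary.

### 4.1 Low concentration

When users often repeat tokens, one more sample can be imitated by duplicating an old one. The quality of the imitation depends on how many distinct tokens would appear in about $m^2$ draws. We show that $m$ moments already control this number.

**Theorem 4.1.** *For every integer $L\ge1$ with $m\ge CL\sqrt{\alpha+L}$, we have $\delta(\pi,\pi_0)\le2e^{-L}$.*

### 4.2 High concentration

For large $\alpha$, records may have no repeats. However, when $\alpha\gg\sqrt d$, the deviations of two users from their center have a small inner product, in a suitable weighted sense. The fit forces $\pi$ to share this property, which leaves no room for a hidden equation.

**Theorem 4.2.** *Let $\alpha\ge\sqrt d$ and let $r\ge2$ be even. If $K=1$ and $r\le m$, then*

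$$\delta(\pi,\pi_0)\le4\sqrt d\,\big(2r^2\sqrt d/\alpha\big)^{r/2}.$$

*For any $K$, if $r\le m/2$, then*

$$\delta(\pi,\pi_0)\le4K\sqrt d\,\Big[CKr^2\Big(\frac{\sqrt d}\alpha+\frac1{\sqrt\alpha}+\frac1{\sqrt m}\Big)\Big]^{r/2}.$$

### 4.3 Combining the two regimes

The two safe ranges overlap once $m^2$ is somewhat larger than $\sqrt d$.

**Corollary 4.3** (Fourth-root certification)**.** *Let $0<\gamma\le1/2$ and $\Lambda=\log(dK/\gamma)$. If*

$$m\ge C\big(\sqrt K\,d^{1/4}\Lambda^2+K^2\Lambda^4\big),$$

*then $\mathrm{Reg}_\pi(F^\gamma_{\pi_0})\le2\gamma\log(ed/\gamma)$, whatever the value of $\alpha$. In contrast, if $2\le m\le c(d/\log^2d)^{1/5}$, then some single Dirichlet has $R(\pi_0)\ge c\log d$.*

**Corollary 4.4** (Phase diagram)**.** *Let $K=1$, let $P$ be uniform, and let $\alpha\ge1$. Suppose that $d,m\to\infty$ with $m=d^{a+o(1)}$ and $\alpha=d^{b+o(1)}$. Then $R(\pi_0)/\log d$ and $\sup_{\pi\sim\pi_0}\mathrm{Reg}_\pi(F_{\pi_0})/\log d$ both converge to*

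$$\begin{cases}(1-b)e^{-\lambda/2}&\text{if }m^2/\alpha\to\lambda<\infty\text{ and }b<(1-a)/2,\\ 0&\text{if }m^2/\alpha\to\infty\text{ or }b>1/2.\end{cases}$$

*When $b>1/2$, both regrets are smaller than every power of $1/d$.*

## 5 Arbitrary populations

We now drop the Dirichlet model.

**Theorem 5.1** (Minimax regret up to a constant)**.** *Let $\ell=\log(e+d/k^2)$. For all $d\ge2$ and $m\ge1$,*

$$R(d,m)\le\ell-\log\ell+C.$$

*If $d\ge8k^4\ell^2$, then also $R(d,m)\ge\ell-\log\ell-4$.*

The upper bound has an explicit predictor. Append to each record either a uniform token or a copy of one of its own tokens, with equal probability, and shuffle. Then predict with the conditional law of the last token of the lengthened records.

**Theorem 5.2** (Exponential decay)**.** *For any populations $\pi\sim\pi_0$ and any integer $0\le L\le k/2$,*

$$\delta(\pi,\pi_0)^2\le4\prod_{i=0}^{L-1}\frac{(d-1+2i)(2i+2)}{(k-2i)(k-2i-1)}.$$

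*Consequently, $R(d,m)\le C\,e^{-cm^2/(d+m)}\log d$.*

**Takeaways.** With $\tilde O(\sqrt d)$ samples per user, any model that fits perfectly predicts almost optimally. A mixture of few Dirichlets needs only $\tilde O(d^{1/4})$. Below about $d^{1/5}$, even a perfectly fitting Dirichlet can leave regret of order $\log d$.

## 6 Related work

**Federated frequency estimation and empirical Bayes.** Theorem 4.2 of [1] assumes that the Dirichlet prior is true. Robbins [8] observed that binomial data do not identify the Bayes rule, and Skibinsky [2] bounded the resulting squared-error cost by $2^{-m}$. The closest work is that of Li and Yang [3]. They define identification regret, find its exact exponential rate for coins, and extend the bound $2^{-m}$ to monotone calibration maps. These results concern binary outcomes, for which neither logarithmic regret nor our thresholds arise. Rabani, Schulman and Swamy [9] study the different problem of recovering a finite mixture from short records.

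**Sample amplification and moment matching.** Duplicating and shuffling comes from Axelrod et al. [4]. Feldman, Kale, Majid and Talwar [5, Lemma 3.4] bound the $\chi^2$ error of one duplication by $2d/m^2$, which is essentially the case $L=1$ of Theorem 5.2. Our exponential bound uses signed combinations of several duplications. Bogdanov et al. [10] and Williamson [11] prove related polynomial approximation bounds for symmetric distributions on bits.

**Borrowed tools.** Hiding a secret from $m$ evaluations of a random polynomial is Shamir's scheme [12]. Our addition is its exact embedding in a Dirichlet law. Controlling a distribution through the inner product of two independent copies is standard in $\chi^2$ calculations and in Delsarte's method [13]. We select among clusters by Yatracos's minimum-distance rule [14].

## 7 Conclusion

A perfect Dirichlet fit justifies finetuning when users repeat tokens often or when clusters are tight. In a wide intermediate range, it can conceal structure worth $\log(d/\alpha)$ nats per token. No number of additional users with $m$ samples each will uncover that structure.

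## References

[1] A. Setlur, V. Feldman, K. Talwar. Private and personalized frequency estimation in a federated setting. *NeurIPS*, 2024.

[2] M. Skibinsky. Minimax estimation of a random probability whose first N moments are known. *Ann. Math. Statist.*, 1968.

[3] X. Li, C. Yang. Recalibrating many questions with few labels: Minimax rates and identification limits. arXiv:2610.18488, 2026.

[4] B. Axelrod, S. Garg, V. Sharan, G. Valiant. Sample amplification: Increasing dataset size even when learning is impossible. *ICML*, 2020.

[5] V. Feldman, S. Kale, M. Majid, K. Talwar. Data-dependent probability estimation via sample amplification. arXiv:2611.28399, 2026.

[6] L. Paninski. Variational minimax estimation of discrete distributions under KL loss. *NeurIPS*, 2004.

[7] M. Kearns, M. Pai, A. Roth, J. Ullman. Mechanism design in large games: Incentives and privacy. *ITCS*, 2014.

[8] H. Robbins. The empirical Bayes approach to statistical decision problems. *Ann. Math. Statist.*, 1964.

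[9] Y. Rabani, L. Schulman, C. Swamy. Learning mixtures of arbitrary distributions over large discrete domains. *ITCS*, 2014.

[10] A. Bogdanov, N. Mande, J. Thaler, C. Williamson. Approximate degree, secret sharing, and concentration phenomena. *RANDOM*, 2019.

[11] C. Williamson. Sharp indistinguishability bounds from non-uniform approximations. arXiv:2103.07842, 2021.

[12] A. Shamir. How to share a secret. *Commun. ACM*, 1979.

[13] P. Delsarte. An algebraic approach to the association schemes of coding theory. *Philips Res. Rep. Suppl.*, 1973.

[14] Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 1985.

# Appendices

## A Limitations

A perfect fit is an idealization. It strengthens our lower bounds, but our upper bounds do not give practical federation sizes. For mixtures we analyze posterior-weighted finetuning, whereas [1] assigns each user to one cluster.

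We do not determine $R(d,m)$ for $m$ between about $d^{1/4}$ and $\sqrt d$. For a Dirichlet, we do not settle the range $\max(m^2,\sqrt{d/m})\lesssim\alpha\lesssim\sqrt d$. This range has polynomial width only when $m$ is polynomial in $d$, and it causes the gap between $d^{1/5}$ and $d^{1/4}$ in Corollary 4.3.

## B Useful lemmas

For a random variable, $\|\cdot\|_{L^r}$ denotes its $L^r$ norm.

**Lemma B.1** (Leading terms)**.** *Let $\pi\sim\pi_0$. If the entries of $H(Q)-Q^{\otimes k}$ are polynomials of degree at most $m$, then*

$$\delta(\pi,\pi_0)\le\|\mathbb E_\pi H\|_1+\|\mathbb E_{\pi_0}H\|_1.$$

*Proof.* The lower-degree terms cancel, so $M^k_\pi-M^k_{\pi_0}=\mathbb E_\pi H-\mathbb E_{\pi_0}H$. □

**Lemma B.2** (Hidden equations)**.** *Let $g$ be uniform on a finite set, let $\pi_g\sim\pi_0$ for every $g$, and draw $X\sim M^k_{\pi_g}$. Suppose that $\Pr((g,X)\in\mathcal E)\ge p'$, while $\Pr((g,x)\in\mathcal E)\le1/q$ for each fixed $x$. Then $R(\pi_0)\ge p'\log q-\log2$.*

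*Proof.* Write $X=(Y,X_k)$. The regret of any predictor, averaged over $g$, is at least $I(g;X_k\mid Y)$. This equals $I(g;X)$, because $Y$ is independent of $g$. Now apply data processing with the event $\mathcal E$ to the joint law of $(g,X)$ and the product of its marginals. □

**Lemma B.3** (Duplication)**.** *Let $B\ge2$, let $X\sim Q^{\otimes B}$, and for $h:\mathcal V\to[0,1]$ set*

$$U_h=\frac1{B(B-1)}\sum_{i\ne j}\frac{\mathbb 1(X_i=X_j)\,h(X_i)}{Q[X_i]}.$$

*Then $\mathbb EU_h=\mathbb Eh(X_1)$ and*

$$\mathrm{Var}\,U_h\le\frac4B\mathrm{Var}\,h(X_1)+\frac4{B^2}\sum_vh(v)^2.$$

*Let $\mathrm{Dup}_B(Q)$ be the law obtained by drawing $B-1$ samples, repeating one, and shuffling. It has degree $B-1$ in $Q$. Its density with respect to $Q^{\otimes B}$ is $U:=U_1\ge U_h$.*

*Proof.* A U-statistic of order two has variance $(4(B-2)\zeta_1+2\zeta_2)/(B(B-1))$. Here $\zeta_1=\mathrm{Var}\,h(X_1)$, and the variance of the kernel is $\zeta_2\le\sum_vh(v)^2$. If the two copies land in positions $i$ and $j$, the conditional density is $\mathbb 1(x_i=x_j)/Q[x_i]$. □

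**Lemma B.4** (A polynomial for effective support)**.** *For each integer $B\ge2$, there is a polynomial $\phi$ of degree at most $B-1$ such that*

$$\tfrac1{40}\min(1,B^2t)\le\phi(t)\le\min(1,B^2t)\qquad\text{for }t\in[0,1].$$

*Proof.* Write $t=\sin^2\theta$ with $\theta\in[0,\pi/2]$, and use the Fejér kernel:

$$\phi(t)=1-\frac{\sin^2B\theta}{B^2\sin^2\theta}=\frac2{B^2}\sum_{0\le i,j<B}\sin^2((i-j)\theta).$$

This is a polynomial in $t$ of the stated degree. The upper bound follows from $|\sin j\theta|\le|j|\sin\theta$ and $\sum_{i,j}(i-j)^2=B^2(B^2-1)/6$.

If $B^2t\ge2$, then $\phi(t)\ge1/2$. Otherwise $B\theta\le\pi/\sqrt2$, so $\sin j\theta\ge0.35j\sqrt t$ for $0\le j<B$. Then $\phi(t)\ge0.35^2(B^2-1)t/3\ge B^2t/40$. □

**Lemma B.5** (Dirichlet moments)**.** *Let $Q\sim\mathrm{Dir}(\beta\nu)$ and $Q'\sim\mathrm{Dir}(\beta\nu')$ be independent, with $\beta\ge\sqrt d$. Let $r\ge2$ be even.*

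1. *For every vector $h$, $\|\langle Q-\nu,h\rangle\|_{L^r}\le r\|h\|_\infty/\sqrt\beta$.*
2. *Write $\langle x,y\rangle_w=\sum_vx[v]y[v]/w[v]$. If $w\ge1/(2d)$ and $\nu,\nu'\le2Kw$ coordinatewise, then*
$$\|\langle Q-\nu,Q'-\nu'\rangle_w\|_{L^r}\le2Kr^2\sqrt d/\beta.$$

*Proof.* Write $Q=G/\sum_vG_v$, where the $G_v\sim\mathrm{Gamma}(\theta_v)$ are independent and $\theta=\beta\nu$. The sum is independent of $Q$ and has mean $\beta$, so $\mathbb E[(G-\theta)/\beta\mid Q]=Q-\nu$. By Jensen's inequality, we may replace $Q-\nu$ by $(G-\theta)/\beta$, and likewise for $Q'$.

The $j$-th cumulant of $G_v$ is $(j-1)!\,\theta_v$, and $(j-1)!$ counts the cyclic orders of $j$ points. The moment–cumulant formula therefore gives

$$\mathbb E\prod_{i=1}^r(G_{v_i}-\theta_{v_i})=\sum_{\sigma}\prod_{\text{cycles }O\text{ of }\sigma}\ \sum_v\theta_v\,\mathbb 1(v_i=v\text{ for all }i\in O),\tag{1}$$

where $\sigma$ ranges over permutations of $[r]$ without fixed points. Each has at most $r/2$ cycles. Hence $\mathbb E\langle G-\theta,h\rangle^r\le r!\,\beta^{r/2}\|h\|_\infty^r$, which proves the first claim.

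For the second, expand $\mathbb E\langle G-\theta,G'-\theta'\rangle_w^r$ by applying (1) to each vector. The term of a pair $(\sigma,\sigma')$ factors over the orbits of the group they generate. Consider an orbit with $j$ points, containing $u$ cycles of $\sigma$ and $u'$ cycles of $\sigma'$. Then $2\le u+u'\le j$, and its factor is

$$\sum_v\frac{\theta_v^u(\theta'_v)^{u'}}{w[v]^j}\le d\,(2K\beta)^{u+u'}(2d)^{j-u-u'}\le(2K\beta\sqrt d)^j.$$

The last step uses $2d\le2K\beta\sqrt d$. Sum over at most $(r!)^2$ pairs, take the $r$-th root, and divide by $\beta^2$. □

## C Missing proofs from Section 2

*Proof of Proposition 2.2.* Conditioned on its coins and the other users' records, an algorithm acts on a given user as a predictor. The law of this random predictor is the same for all $\pi\sim\pi_0$. Replacing it by its mean cannot increase regret, by convexity. This proves the lower bound.

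Let $\mathcal M$ be the compact set of possible record laws. For each $\mu\in\mathcal M$, choose a predictor $F_\mu$ whose regret is below $R(d,m)+\eta/2$ on all populations with record law $\mu$. We can take its entries to be positive, since smoothing adds at most $-\log(1-\gamma)$ to the regret.

The regret of $F_\mu$ is continuous in $M^k_\pi$. By compactness, the same bound holds whenever $M^m_\pi$ lies in some open ball around $\mu$. Cover $\mathcal M$ by finitely many of the concentric balls of half the radius.

The server publishes the histogram of records using the Laplace mechanism. Each user projects the normalized histogram onto $\mathcal M$, finds a half-radius ball containing it, and applies that ball's predictor locally. This algorithm is $\varepsilon$-JDP. The true record law lies in the full ball with probability tending to one, uniformly in $\pi$ and in the user's own record. The finitely many predictors have bounded loss, so the claim follows. □

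*Proof of Lemma 2.3.* The quantity $x\log(x/y)-x+y$ is at most $y-x$ when $x\le y$, and at most $(x-y)\log(x/y)$ when $x>y$. Summing over coordinates gives

$$\mathrm{KL}(P\|P')\le\tfrac12\|P-P'\|_1\log(e/\tau)\qquad\text{whenever }P'\ge\tau.$$

This proves the first claim. Smoothing ensures $\tau=\gamma/d$ and adds at most $2\gamma$ to the distance, which proves the second. □

## D Missing proofs from Section 3

### D.1 Proof of Theorem 3.1

**Rows and cells.** Put $x=D/(6\alpha\log(1+z))$. By Bertrand's postulate, there is a prime $q\in[x/2,x]$. The hypotheses give $z\ge6$ and

$$4\alpha z\le q\le D,\qquad q^2\ge\frac{Dz}{3\log(1+z)}\ge D.$$

Place the tokens one at a time into whichever of $q$ *rows* has the least $P$-mass so far. Each row ends with mass at most $1/q+1/D\le2/q$. Split each row in the same way into $q$ *cells*, each of mass at most $2/q^2+1/D\le3/D$. Index the rows, and the cells within each row, by $\mathbb F_q$.

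**Labels.** Let $G_v\sim\mathrm{Gamma}(\alpha P[v])$ be independent, and let $S=\sum_vG_v$. Call this the *reference law*. A token $v$ is a *leader* if $G_v\ge1/z$ and $G_v$ exceeds every other weight in its row. We have

$$\Pr(G_v\ge1/z)\le2\,\mathbb E(1-e^{-zG_v})\le2\alpha P[v]\log(1+z).$$

So each cell contains a leader with probability at most $1/x\le1/q$.

Label each row that has a leader with the index of the leader's cell. Label each row without a leader at random, independently across rows, so that every row's label is exactly uniform on $\mathbb F_q$. The preceding bound makes this possible.

**The populations.** Fix a function $g:\mathbb F_q\to\mathbb F_q$ and draw a uniform polynomial $f$ of degree less than $m$. Given $f$, draw the rows' weights independently, with row $a$ following the reference law conditioned on having label $f(a)+g(a)$. Write $\mathbb E_g$ for expectation in this experiment.

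Any $m$ labels are independent and uniform, so *any $m$ rows have their reference joint law*. In particular, $\mathbb E_gS^m=\mathbb ES^m$. Tilt the experiment by $S^m/\mathbb ES^m$, and let $\pi_g$ be the resulting law of $Q=G/S$. Then

$$M^m_{\pi_g}=\frac{\mathbb E_gG^{\otimes m}}{\mathbb ES^m}=\frac{\mathbb EG^{\otimes m}}{\mathbb ES^m}=M^m_{\pi_0}.$$

The last equality holds because, under the reference law, $G/S$ has law $\pi_0$ and is independent of $S$. Thus $\pi_g\sim\pi_0$.

**Samples are usually leaders.** In the tilted experiment, a sample from $Q$ fails to be a leader with probability

$$\frac1{\mathbb ES^m}\,\mathbb E_g\Big[S^{m-1}\sum_vG_v\,\mathbb 1(v\text{ is not a leader})\Big].$$

After expanding $S^{m-1}$, every term involves at most $m$ rows. We may therefore compute this probability under the tilted reference law. There $G=SQ$, with $Q\sim\pi_0$ and $S\sim\mathrm{Gamma}(\alpha+m)$ independent.

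For fixed $Q$, decreasing $S$ can only remove leaders. So the probability is at most its value when $S\sim\mathrm{Gamma}(\alpha+1)$, which corresponds to tilting by $S$. Under that tilt, given that the sample is $v$, the weights are independent. The weight $G_v$ has law $\mathrm{Gamma}(\alpha P[v]+1)$, and all other weights keep their reference laws.

Now $G_v$ stochastically dominates a unit exponential $E$, and $\Pr(G_{v'}\ge E)\le\mathbb EG_{v'}=\alpha P[v']$. A union bound over the row shows that the failure probability is at most

$$1/z+2\alpha/q\le2/z.$$

**The hidden equation.** Draw $X_1,\dots,X_k$ from $Q$. Since $m\ge2$, two samples coincide with the model's probability, which is $(1+\alpha\|P\|_2^2)/(1+\alpha)\le2/\alpha$. Hence the samples are $k$ distinct leaders with probability at least

$$p'=p-2m/\alpha-2/\log D.$$

Distinct leaders lie in distinct rows. So on this event the following event $\mathcal E$ holds: the rows $a_i$ of the $X_i$ are distinct, and some polynomial of degree less than $m$ takes the value $\mathrm{cell}(X_i)-g(a_i)$ at $a_i$ for all $i\le k$.

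For a fixed sample and uniform $g$, the event $\mathcal E$ has probability at most $q^m/q^k=1/q$. Apply Lemma B.2, together with

$$\log(D/\alpha)-\log(12\log(1+z))\le\log q\le\log D.$$

This gives the theorem when $p\ge2m/\alpha$. Otherwise the claimed bound is negative. □

### D.2 Proof of Theorem 3.2

The record laws agree, so the regret is $\mathbb E\log(M^k_\pi(X)/M^k_{\pi_0}(X))$ with $X\sim M^k_\pi$. By exchangeability, for every index $i$,

$$\frac{M^k_\pi(x)}{M^k_{\pi_0}(x)}=\frac{F_\pi(x_{-i})[x_i]}{F_{\pi_0}(x_{-i})[x_i]}.$$

Let $\Phi(x)$ be the largest of the $k$ numerators. If $x$ has a repeated token, choose $i$ at that token. The denominator is then at least $1/(\alpha+m)\ge1/(2\alpha)$. In every case the denominator is at least $1/(2d)$. All $k$ tokens are distinct with probability at most $p$, so

$$\mathrm{Reg}_\pi(F_{\pi_0})\le p\log(d/\alpha)+\mathbb E\log(2\alpha\Phi).$$

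Take $j=\lfloor\log k\rfloor$, which satisfies $1\le j\le m-1$. Jensen's inequality and the fit give

$$\mathbb E\Phi^j\le k\,\mathbb E\sum_vF_\pi(Y)[v]^{j+1}\le k\,\mathbb E_{\pi_0}\sum_vQ[v]^{j+1}=k\prod_{i=1}^j\frac{\alpha/d+i}{\alpha+i}\le k\Big(\frac{j+1}\alpha\Big)^j.$$

Therefore $\mathbb E\log(2\alpha\Phi)\le(\log k)/j+\log(2j+2)\le\log\log k+4$. □

## E Missing proofs from Section 4

### E.1 Proof of Theorem 4.1

Let $B=\lfloor k/L\rfloor\ge2$, and define

$$H_B(Q)=Q^{\otimes B}-\mathrm{Dup}_B(Q),\qquad T(Q)=\sum_v\min(1,B^2Q[v])\le B^2.$$

Suppose that $s$ tokens have $Q[v]>B^{-2}$ and the others have total mass $\epsilon$, so that $T=s+B^2\epsilon$. Apply Lemma B.3 with $h$ the indicator of these $s$ tokens. Since $U=U_h+U_{1-h}$,

$$\|H_B(Q)\|_1=\mathbb E|1-U|\le\sqrt{4\epsilon/B+4s/B^2}+2\epsilon\le4\sqrt T/B.$$

The polynomial $H=H_B^{\otimes L}\otimes Q^{\otimes(k-BL)}$ satisfies the hypothesis of Lemma B.1, and $\|H\|_1\le(16T/B^2)^{L/2}$.

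Next we transfer the moments of $T$ from $\pi_0$ to $\pi$. With $\phi$ from Lemma B.4, the polynomial $(\sum_v\phi(Q[v]))^L$ has degree at most $L(B-1)\le m$. Hence

$$\mathbb E_\pi T^L\le40^L\,\mathbb E_{\pi_0}T^L.$$

Let $N$ count the distinct tokens in $B^2$ draws from $Q$. Then $T\le2\,\mathbb E[N\mid Q]$. In each cluster, the Pólya urn representation bounds $N$ by a sum $N'$ of independent Bernoulli variables with means $\alpha/(\alpha+i)$, for $0\le i<B^2$. Its mean satisfies

$$\mu\le1+\alpha\log(1+B^2/\alpha)\le1+B\sqrt\alpha.$$

For increasing $f\ge0$, such a sum obeys $\mathbb E[N'f(N')]\le\mu\,\mathbb Ef(N'+1)$. Iterating gives

$$\mathbb E(N')^L\le\mu(\mu+1)\cdots(\mu+L-1)\le(B\sqrt\alpha+L)^L.$$

Lemma B.1 and Jensen's inequality now yield

$$\delta(\pi,\pi_0)\le2\big(1280(B\sqrt\alpha+L)/B^2\big)^{L/2}.$$

This is at most $2e^{-L}$ once $B\ge C\sqrt{\alpha+L}$. □

### E.2 Proof of Theorem 4.2

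**Conditioning.** Let $t=m-r$ and $\beta=\alpha+t$. Condition on the first $t$ samples $Y'$, which have the same law under $\pi$ and $\pi_0$. The two posteriors agree on polynomials of degree at most $r$. Moreover, $\delta(\pi,\pi_0)$ is the expected $\ell_1$ distance between their laws of $r+1$ further samples.

The posterior under $\pi_0$ is a mixture of the laws $\mathrm{Dir}(\beta\nu_i)$, where $\beta\nu_i$ is $\alpha P_i$ plus the count vector of $Y'$. Let $J$ be a cluster index chosen from $Y'$ by a rule specified below. Define

$$w=\frac1{2K}\sum_i\nu_i+\frac1{2d},\qquad\kappa(Q,Q')=\langle Q-\nu_J,Q'-\nu_J\rangle_w.$$

Then $w$ is a probability vector and $|\kappa|\le4d$.

**Removing the unobserved moment.** For either posterior $\rho$, Cauchy–Schwarz with weights $w^{\otimes(r+1)}$ gives

$$\big\|\mathbb E_\rho(Q-\nu_J)^{\otimes(r+1)}\big\|_1^2\le\mathbb E_{\rho\otimes\rho}\,\kappa^{r+1}\le4d\;\mathbb E_{\rho\otimes\rho}\,\kappa^r.$$

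The second step uses that $r$ is even. Since $\kappa^r$ has degree at most $r$ in each argument, the last expectation is the same for both posteriors. Apply Lemma B.1 with $r$ in place of $m$, and average over $Y'$:

$$\delta(\pi,\pi_0)\le4\sqrt d\;\|\kappa\|_{L^r}^{r/2}.\tag{2}$$

Here $Y'$ is drawn from the model, and $(I,Q)$ and $(I',Q')$ are conditionally independent draws of cluster and distribution from the model's posterior.

**Bounding the inner product.** Write $Q-\nu_J=A+Z$, where $A=Q-\nu_I$ and $Z=\nu_I-\nu_J$. Define $A'$ and $Z'$ likewise. We have $|Z|,|Z'|\le2Kw$ coordinatewise. Applying Lemma B.5 given $(Y',I,I')$ yields

$$\|\langle A,A'\rangle_w\|_{L^r}\le\frac{2Kr^2\sqrt d}\alpha,\qquad\|\langle A,Z'\rangle_w\|_{L^r}=\|\langle Z,A'\rangle_w\|_{L^r}\le\frac{2Kr}{\sqrt\alpha}.$$

If $K=1$, then $Z=Z'=0$, and (2) proves the first claim.

For general $K$, we have $|\langle Z,Z'\rangle_w|\le2K\|P_I-P_J\|_1$. Define the seminorm

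$$\|x\|_*=\max_{i,j}|\langle x,\mathrm{sign}(P_i-P_j)\rangle|.$$

Let $\widehat Q$ be the histogram of $Y'$, and choose $J$ to minimize $\|\widehat Q-P_J\|_*$. Then

$$\|P_I-P_J\|_1=\|P_I-P_J\|_*\le2\|\widehat Q-P_I\|_*.$$

The triple $(I,Q,Y')$ has the model's joint law. For each of the at most $K^2$ sign vectors $h$, Hoeffding's inequality and Lemma B.5 give

$$\|\langle\widehat Q-P_I,h\rangle\|_{L^r}\le C\sqrt{r/t}+r/\sqrt\alpha.$$

Taking the maximum over $h$ costs a factor of at most $K^{2/r}$. Since $t\ge m/2$, adding the four terms of $\kappa$ gives

$$\|\kappa\|_{L^r}\le CK^{1+2/r}r^2\big(\sqrt d/\alpha+\alpha^{-1/2}+m^{-1/2}\big).$$

Substituting into (2) proves the second claim. □

### E.3 Proofs of the corollaries

*Proof of Corollary 4.3.* Set $r=2\lceil\Lambda+2\rceil$ and $\alpha_*=C_1(K\Lambda^2\sqrt d+K^2\Lambda^4)$, for a large constant $C_1$.

If $\alpha\ge\alpha_*$, the bracket in Theorem 4.2 is at most $1/e$, so $\delta\le\gamma$. If $\alpha<\alpha_*$, the hypothesis on $m$ permits $L=\lceil\Lambda\rceil$ in Theorem 4.1, and again $\delta\le\gamma$. Lemma 2.3 gives the regret bound.

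For the last claim, take $P$ uniform and $\alpha=10m^2$. Theorem 3.1 applies, with $p-2m/\alpha\ge1-m^2/\alpha-2m/\alpha\ge0.8$ and $d/\alpha\ge d^{3/5}$. □

*Proof of Corollary 4.4.* In the first case, Theorems 3.1 and 3.2 apply for large $d$. We have $m/\alpha\to0$ and $m^2/d\to0$, so

$$p=\prod_{i=1}^{m-1}\frac{1-i/d}{1+i/\alpha}\longrightarrow e^{-\lambda/2}.$$

The two bounds therefore have the same normalized limit.

In the second case, all entries of $F_{\pi_0}$ are at least $1/(kd)$. By Lemma 2.3, its regret is $O(\delta\log d)$. If $m^2/\alpha\to\infty$, Theorem 4.1 eventually applies for every fixed $L$. If $b>1/2$, use Theorem 4.2 with an arbitrarily large fixed $r$. □

## F Missing proofs from Section 5

### F.1 Proof of Theorem 5.1

**Lower bound.** Let $N=\lceil k^2\ell\rceil$, and choose a prime $q\in[d/(2N),d/N]$. The hypothesis ensures $q\ge N$. Identify $Nq$ of the tokens with $\mathcal A\times\mathbb F_q$, where $\mathcal A\subseteq\mathbb F_q$ has size $N$.

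For $g:\mathcal A\to\mathbb F_q$, a user in $\pi_g$ draws a uniform polynomial $f$ of degree less than $m$ and takes $Q$ uniform on the graph of $f+g$. The record law does not depend on $g$.

The $k$ samples have distinct first coordinates with probability at least $1-1/(2\ell)$. Lemma B.2, with the interpolation event of Section D.1, gives

$$R(d,m)\ge\big(1-\tfrac1{2\ell}\big)\log q-\log2\ge\ell-\log\ell-4.$$

Here we used $\ell-\log(8\ell)\le\log q\le\ell$.

**Upper bound.** Let $T_Q$ be the law of a record from $Q$ after it is lengthened as in Section 5. The law $\mathbb E_\pi T_Q$ depends only on $M^m_\pi$. Let $F$ be its conditional law of the last token. The chain rule and joint convexity give

$$\mathrm{Reg}_\pi(F)\le\mathrm{KL}(M^k_\pi\|\mathbb E_\pi T_Q)\le\sup_Q\mathrm{KL}(Q^{\otimes k}\|T_Q).$$

Fix $Q$ and draw $X\sim Q^{\otimes k}$. Take $U$ from Lemma B.3 with $B=k$, and put

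$$A=\frac1k\sum_{i=1}^k\frac1{k^2Q[X_i]},\qquad W=A+e^\ell U.$$

Then $T_Q(X)/Q^{\otimes k}(X)=(k^2A/d+U)/2\ge W/(2e^\ell)$. Consequently,

$$\mathrm{KL}(Q^{\otimes k}\|T_Q)\le\ell+\log2+\mathbb E\log(1+1/W)-\mathbb E\log(1+W).\tag{3}$$

*Step 1: $\mathbb E\log(1+1/W)\le C$.* Let $\lambda\le k^2$ be a median of $k^2Q[X_1]$. Apply Lemma B.3 with $h(v)=\mathbb 1(k^2Q[v]\ge\lambda)$. This gives $\mathbb EU_h\ge1/2$ and $\mathrm{Var}\,U_h\le1/k+4/\lambda$, so

$$\Pr(U<1/4)\le16/k+64/\lambda.$$

We always have $A\ge k^{-2}$. By Hoeffding's inequality, $A\ge1/(4\lambda)$ except with probability $e^{-k/8}$. Hence

$$\mathbb E\log(1+1/W)\le\log5+\min\Big(1,\frac{16}k+\frac{64}\lambda\Big)\log(1+4\lambda)+e^{-k/8}\log(1+k^2)\le C.$$

*Step 2: $\mathbb E\log(1+W)\ge\log\ell-4$.* This is trivial if $\ell<12$, so assume $\ell\ge12$. Put

$$h(v)=\min(1,k^2Q[v]),\qquad\eta=\mathbb Eh(X_1),\qquad A_*=\min(1+A,1/\eta).$$

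The inequality between harmonic and arithmetic means gives $1/A_*\le\frac1k\sum_ih(X_i)+\eta$. By Jensen's inequality, $\mathbb E\log A_*\ge-\log(2\eta)$. Since $1+W\ge A_*$, this suffices when $\eta\le1/\ell$.

Suppose that $\eta>1/\ell$. We have $\sum_vh(v)^2\le k^2\eta$, so Lemma B.3 gives $\mathbb EU_h^2\le7\eta$. By the Paley–Zygmund inequality, $U\ge\eta/2$ with probability at least $\eta/28$. On that event,

$$(1+W)/A_*\ge e^\ell\eta^2/2\ge e^{\ell/2}.$$

Therefore $\mathbb E\log(1+W)\ge-\log(2\eta)+\eta\ell/56\ge\log\ell-4$.

Substituting both steps into (3) completes the proof. □

### F.2 Proof of Theorem 5.2

Let $H(Q)$ be the average of

$$(Q\otimes Q-\mathrm{diag}\,Q)^{\otimes L}\otimes Q^{\otimes(k-2L)}$$

over all permutations of the $k$ coordinates. Since $\mathrm{diag}\,Q$ has degree one, Lemma B.1 applies to $H$.

Let $s\le d$ be the support size of $Q$. On that support, put $\psi(x,x')=\mathbb 1(x=x')/Q[x]-1$. This is the kernel of the orthogonal projection onto the mean-zero functions in $L^2(Q)$, which has rank $s-1$. The density of $H(Q)$ with respect to $Q^{\otimes k}$ is

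$$(-1)^L\,\mathbb E_{\mathcal M}\prod_{\{i,j\}\in\mathcal M}\psi(x_i,x_j),$$

where $\mathcal M$ is a uniform matching with $L$ edges on $[k]$.

Expand the second moment of this density using two independent matchings. If they cover different vertex sets, some variable occurs in only one factor, and the term vanishes. Otherwise their union is a collection of cycles, with a doubled edge counted as a cycle. Each cycle contributes the trace of a power of the projection, namely $s-1$.

Fix a perfect matching on $2L$ points. The sum of $x^{\#\text{cycles}}$ over all second matchings is $x(x+2)\cdots(x+2L-2)$. Indeed, a given vertex is either matched to its first partner, which closes a cycle, or to one of $2L-2$ other vertices. Either choice reduces the count to the case of $L-1$ edges.

By Cauchy–Schwarz,

$$\|H(Q)\|_1^2\le\binom k{2L}^{-1}\prod_{i=0}^{L-1}\frac{s-1+2i}{2i+1}\le\prod_{i=0}^{L-1}\frac{(d-1+2i)(2i+2)}{(k-2i)(k-2i-1)}.$$

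Lemma B.1 now gives the first claim.

For the second, take $L=\lfloor k^2/(64(d+k))\rfloor$. Each factor is at most $8L(d+k)/k^2\le1/8$, so $\delta\le2e^{-L}$. If $L\ge1$, apply Lemma 2.3 with $\gamma=2e^{-L}$. If $L=0$, use the uniform predictor, whose regret is at most $\log d$. □
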